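# Condensation in Rate-Distortion-Perception Functions with KL Perception and the Convergence Rate of IAS-II

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an active perception constraint $\mathrm{KL}(p_X\|p_{\hat X})\le P$ prevents the optimal reconstruction of a continuous source from having atoms. We consider squared error and $C^1$ source densities on $\mathbb R^d$ that are within a constant factor of a strongly log-concave density. For $d\le2$ the optimal reconstruction always has a density. For $d\ge3$ its singular part lies on a set of dimension at most $d-3$. Every such source does produce an atom at small positive rates when $d\ge3$ and $P$ exceeds an explicit threshold. This transition governs the outer iteration of the IAS-II algorithm of Chen, Chen, Niu and Wu, with exact inner solves and started from the source law. The iteration converges geometrically for $d\le2$, and also on finite alphabets. If the singular part has mass $m>0$ and a nondegeneracy condition holds, the error is asymptotic to $md/(2n)$. We verify this condition at small rates, and for standard Gaussian sources in dimensions three and four. Consequently, no bound $o(1/n)$ holds uniformly over the discretizations of one fixed Gaussian problem.

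## 1 Introduction

Rate-distortion-perception (RDP) theory [3] adds to Shannon's problem the requirement that the law $r$ of the reconstruction be close to the law $p$ of the source. Without this requirement the two can be very different. For scalar sources under squared error, the optimal $r$ is discrete unless the Shannon lower bound is tight [14].

Less is known about the optimal $r$ under a perception constraint. For Gaussian sources it is Gaussian when perception is measured by the Wasserstein-2 metric or by $\mathrm{KL}(r\|p)$ [13, 15]. For $\mathrm{KL}(p\|r)$, Gaussian reconstructions give only upper bounds [15], which makes numerical methods important.

On finite alphabets, Serra, Stavrou and Kountouris [16] developed alternating schemes with fixed multipliers, which converge exponentially under conditions on the distortion and perception measures. Chen, Chen, Niu and Wu [6] introduced the IAS-II algorithm, which enforces both constraints at every outer step. They proved an $O(1/n)$ error bound and tested the method on a discretized scalar Gaussian source. In the KL case, their algorithm computes dual variables $a_j=\gamma p_j/r_j$ as positive roots of scalar equations.

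Our question is whether the continuum version of $a_j$, which we call the potential $V$, can reach zero. At a zero of $V$ the reconstruction may have an atom, so that the optimal decoder returns one fixed output with positive probability. We call the appearance of a singular part *condensation*.

We answer this question for squared error, an active perception constraint, and a class of sources that includes all nondegenerate Gaussians and their finite mixtures with a common covariance. In dimensions one and two, $V$ never vanishes (Theorem 1). In dimension $d\ge3$, as the rate tends to zero, an atom is present if $P>P_c$ and absent if $P<P_c$, where
$$P_c=\log \mathbb E|X-\mathbb EX|^{-2}+\mathbb E\log|X-\mathbb EX|^2 .$$
Its mass tends to $1-e^{P_c-P}$ (Theorem 2).

The same potential determines the speed of IAS-II. As in [6], we count outer steps and assume exact inner solves; on $\mathbb R^d$ we start from $p$. If $\min V>0$, the error is $O((1+\min V)^{-n})$. On finite alphabets with zero distortion on the diagonal, the same argument replaces the $O(1/n)$ bound by a global geometric bound (Theorem 3). If the zeros of $V$ are nondegenerate and carry mass $m$, then $n$ times the error tends to $md/2$ (Theorem 4). This slow regime does not occur for scalar sources in our class.

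Several ingredients have precedents.

- Singular minimizers of reverse entropies under finitely many linear constraints, and the role of dimension three, are known in maximum entropy estimation [4, 11, 12]. The zero-rate RDP problem is of that type.
- The use of analyticity to constrain an optimal reconstruction follows [14].
- With a fixed potential, our recursion resembles Kingman's selection-mutation model [10], whose condensation was studied in [9].
- Geometric convergence of entropic proximal steps under relative strong convexity appears in [17]. Comparison with a smoothed optimizer, which gives bounds of order $\log n/n$, is taken from [7, 17].

At positive rate the potential depends on the unknown channel, and in IAS-II it changes at every step, as do both multipliers. We handle this with a stability estimate for the potential and a one-sided curvature bound that the IAS-II update preserves.

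Section 2 sets up the problem. Section 3 describes the optimal reconstruction, and Section 4 analyzes the algorithm. Section 5 treats Gaussian sources and discretization, and Section 6 concludes.

## 2 The RDP functions

Logarithms are natural, and absolutely continuous measures are identified with their densities. The source $X$ has a density $p$ on $\mathbb R^d$ satisfying the following condition.

**(H)** The density $p$ is positive and $C^1$, and $\log p+U$ is bounded for some $U$ such that $U(x)-\kappa|x|^2/2$ is convex, where $\kappa>0$.

**Remark 1.** For a finite Gaussian mixture with a common nonsingular covariance, $-\log p$ is a positive definite quadratic form plus a Lipschitz function. Mollifying the Lipschitz part at a large scale gives (H).

A *channel* is a law $\pi$ of $(X,Y)\in\mathbb R^d\times\mathbb R^d$ with first marginal $p$. We write $\pi_Y$ for its second marginal and $I(\pi)$ for its mutual information. Put $c(x,y)=|x-y|^2$ and
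$$f(\pi,r)=\mathrm{KL}(\pi\|p\otimes r)=I(\pi)+\mathrm{KL}(\pi_Y\|r).$$

**Definition 1 (The information RDP function).** For $D,P>0$,
$$R(D,P)=\min_{\pi\in\mathcal C}I(\pi),\qquad \mathcal C=\{\pi:\ \mathbb E_\pi c\le D,\ \mathrm{KL}(p\|\pi_Y)\le P\}.$$

The set $\mathcal C$ is convex and weakly compact, and $I$ is convex and lower semicontinuous, so the minimum is attained. We fix a channel $\bar\pi$ with
$$\bar\pi_Y=p,\qquad \mathbb E_{\bar\pi}c\le D/2,\qquad I(\bar\pi)<\infty .$$
To obtain one, take a sufficiently fine finite partition and resample $Y$ from $p$ within the cell of $X$.

Let $R(D)$ be Shannon's rate-distortion function. We assume that the perception constraint is active:

**(A)** $R(D,P)>R(D)$.

The function $R(\cdot,\cdot)$ is finite, convex and nonincreasing on $(0,\infty)^2$. Fix a subgradient $(-\lambda,-\gamma)$ at $(D,P)$ and abbreviate $R=R(D,P)$. Whenever its terms are finite,
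$$I(\pi)+\lambda(\mathbb E_\pi c-D)+\gamma(\mathrm{KL}(p\|\pi_Y)-P)\ge R. \tag{1}$$

Under (A) both multipliers are positive. Indeed, $R>0=R(D',P)$ for large $D'$, so $\lambda>0$. Any mixture $(1-t)\pi+t\bar\pi$ has perception at most $\log(1/t)$. Hence $R(D,P')\to R(D)<R$ as $P'\to\infty$, so $\gamma>0$. By (1), an optimal channel meets both constraints with equality.

We next describe the channels that arise as minimizers. A *pair* consists of a number $\lambda\ge0$ and a finite convex function $\Phi$ on $\mathbb R^d$. It defines probability measures $\mu_y$ and a potential $V$ by
$$\mu_y(dx)\propto e^{2\lambda x\cdot y-\Phi(x)}p(x)\,dx,\qquad V(y)=\lambda|y|^2-\log\int e^{2\lambda x\cdot y-\Phi(x)}p(x)\,dx. \tag{2}$$
Since $\Phi$ has an affine minorant and $p$ has Gaussian tails, $V$ is real analytic. Writing $\bar\mu_y$ for the mean of $\mu_y$, we have
$$\nabla V(y)=2\lambda(y-\bar\mu_y),\qquad \nabla^2V(y)=2\lambda\,\mathrm{Id}-4\lambda^2\operatorname{Cov}\mu_y. \tag{3}$$

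By [5, Theorem 5.1], the centered absolute moments of order at least one of each coordinate of a $\kappa$-strongly log-concave law are at most those of $\mathcal N(0,1/\kappa)$. Each $\mu_y$ is within a fixed factor of such a law. Therefore
$$\operatorname{Cov}\mu_y\preceq\sigma^2\mathrm{Id},\qquad \int e^{t|x-\bar\mu_y|}\,d\mu_y\le C_t\quad(t>0), \tag{4}$$
with constants independent of the pair and of $y$. For $p=\mathcal N(0,\mathrm{Id})$ we can take $\sigma=1$.

**Lemma 1.** *Let $\lambda,\gamma\ge0$ and let $r$ be a probability measure. Suppose that $\pi$ minimizes*
$$f(\pi,r)+\lambda\mathbb E_\pi c+\gamma\,\mathrm{KL}(p\|\pi_Y)$$
*among channels for which $f(\pi,r)$, $\mathbb E_\pi c$ and $\mathrm{KL}(p\|\pi_Y)$ are finite. Put $q=\pi_Y$ and $a=\gamma\,dp/dq$. Then*
$$\Phi(x)=\log\int e^{2\lambda x\cdot y-\lambda|y|^2+a(y)}\,r(dy) \tag{5}$$
*is finite and convex. For the pair $(\lambda,\Phi)$ we have $\pi(dx,dy)=\mu_y(dx)q(dy)$ and $dq/dr=e^{a-V}$.*

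*Proof.* Let $w=d\pi/d(p\otimes r)$. Suppose that $w=0$ on a set $E$ of positive measure. Mix $\pi$ with weight $t$ of $\pi'=p\otimes r'$, where $r'\propto e^{-|y|^2}r$. The objective changes by at most $\pi'(E)\,t\log t+O(t)$, which is negative for small $t$. Hence $w>0$ almost everywhere.

Now perturb $\pi$ to $(1+tg)\pi$, where $g$ is bounded and $\mathbb E_\pi[g\mid X]=0$. The output law becomes $(1+t\,\mathbb E_\pi[g\mid Y])q$. Differentiating at $t=0$ gives
$$\int g\,(\log w+\lambda c-a)\,d\pi=0 .$$
The bracket is integrable, so it is a function of $x$ alone:
$$\log w=a(y)-\lambda c(x,y)+b(x),\qquad b\in L^1(p). \tag{6}$$
The condition $\int w\,dr=1$ gives $b=\lambda|x|^2-\Phi$ almost everywhere. Thus the convex function $\Phi$ is finite almost everywhere, and hence everywhere. The remaining claims follow by integrating $w$ in $x$. ∎

The next lemma shows that a small average divergence between two pairs gives locally uniform control.

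**Lemma 2.** *Fix a pair $(\lambda,\Phi)$, a number $P>0$ and a compact set $K$. There are $C,\varepsilon_0>0$ with the following property. If another pair $(\lambda',\Phi')$ and a probability measure $q$ satisfy $\mathrm{KL}(p\|q)\le P$ and $\int\mathrm{KL}(\mu'_y\|\mu_y)\,q(dy)\le\varepsilon\le\varepsilon_0$, then*
$$|\lambda'-\lambda|+\sup_{y\in K}\big(|\bar\mu'_y-\bar\mu_y|+\|\operatorname{Cov}\mu'_y-\operatorname{Cov}\mu_y\|\big)\le C\varepsilon^{1/4}.$$

*Proof.* Fix two balls at distance one from each other. By data processing, each has $q$-mass at least $1/C$. They therefore contain points $y_1,y_2$ with $\mathrm{KL}(\mu'_{y_i}\|\mu_{y_i})\le C\varepsilon$. Pinsker's inequality gives $\|\mu'_{y_i}-\mu_{y_i}\|_1\le C\sqrt\varepsilon$.

The densities $\mu_{y_i}$ are bounded below on the unit ball. By Markov's inequality, both functions $\log(d\mu'_{y_i}/d\mu_{y_i})$ have absolute value at most $C\sqrt\varepsilon$ on a common subset of that ball of at least half its volume. Their difference is affine with gradient $2(\lambda'-\lambda)(y_1-y_2)$. A slab containing half of the unit ball has width at least $1/C$, so $|\lambda'-\lambda|\le C\sqrt\varepsilon$.

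The measure $\mu'_{y_1}$ gives mass at least $1/C$ to the unit ball. By (4), its mean is bounded, and so is each of its exponential moments. For $y\in K$ and a monomial $g$ of degree at most two,
$$\int g\,d\mu'_y=\frac{\int g(x)\,e^{2\lambda'x\cdot(y-y_1)}\,d\mu'_{y_1}}{\int e^{2\lambda'x\cdot(y-y_1)}\,d\mu'_{y_1}} .$$
By Cauchy–Schwarz, replacing $\mu'_{y_1}$ with $\mu_{y_1}$ changes each integral by $O(\varepsilon^{1/4})$. Replacing $\lambda'$ with $\lambda$ then changes each by $O(\sqrt\varepsilon)$. The denominators are bounded below by Jensen's inequality, and the claim follows. ∎

## 3 The optimal reconstruction

### 3.1 General case

Assume (H) and (A). Let $\pi^*$ be optimal and put $r^*=\pi^*_Y$. Since $f(\pi,r^*)\ge I(\pi)$ with equality at $\pi^*$, inequality (1) lets us apply Lemma 1 with $q=r=r^*$. From now on, $\Phi,\mu_y,V,b$ refer to this solution.

The lemma gives $a=V$ almost everywhere with respect to $r^*$, that is,
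$$V\,dr^*=\gamma\,dp. \tag{7}$$
Since $r^*$ has full support, $V\ge0$ everywhere. Define
$$S=\{V=0\},\qquad \rho=\gamma p/V,\qquad \nu=r^*|_S,\qquad m=\nu(S),\qquad h(t)=t-1-\log t .$$
By (7), the set $S$ is Lebesgue null and $r^*=\rho+\nu$.

**Lemma 3.** *Let $\pi(dx,dy)=\pi_y(dx)q(dy)$ belong to $\mathcal C$, and let $q_0$ be the density of the absolutely continuous part of $q$. Then*
$$I(\pi)-R\ge\int\mathrm{KL}(\pi_y\|\mu_y)\,q(dy)+\gamma\int p\,h(q_0/\rho).$$

*Proof.* We have $\log(d\mu_y/dp)=V(y)-\lambda c+b(x)$. Each term is $\pi$-integrable, since $0\le V\le C(1+|y|^2)$ by (3). Thus
$$I(\pi)=\int\mathrm{KL}(\pi_y\|\mu_y)\,dq+\int V\,dq-\lambda\mathbb E_\pi c+\int b\,dp .$$
For $\pi^*$ this reads $R=\gamma-\lambda D+\int b\,dp$. Subtract the two identities and use
$$\mathbb E_\pi c\le D,\qquad \int V\,dq\ge\gamma\int p\,\frac{q_0}{\rho},\qquad \int p\log\frac{q_0}{\rho}=P-\mathrm{KL}(p\|q)\ge0 .\qquad∎$$

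**Theorem 1.** *Assume (H) and (A). The optimal channel is unique, and its output law is*
$$r^*=\frac{\gamma p}{V}+\nu .$$
*Here $V\ge0$ is real analytic, $V(y)\to\infty$ as $|y|\to\infty$, and $\nu$ is carried by the compact set $S=\{V=0\}$.*

*(a) If $d\le2$, then $S$ is empty. In particular, $r^*$ has a density and $r^*/p$ is bounded.*

*(b) If $d\ge3$, then $S$ has Hausdorff dimension at most $d-3$. For $d=3$ it is finite.*

*Proof.* Let $\pi$ be another optimizer, with output law $q$. Lemma 3 gives $\pi_y=\mu_y$ for $q$-almost every $y$. Since the first marginal is $p$,
$$\int e^{2\lambda x\cdot y}\,e^{V(y)-\lambda|y|^2}\,q(dy)=e^{\Phi(x)}$$
for almost every $x$, and by convexity for every $x$. The same holds for $r^*$. Uniqueness of Laplace transforms gives $q=r^*$, so $\pi=\pi^*$.

Next we show that $V\to\infty$. Put $G(x)=e^{-\lambda|x|^2}$. By (5) and $e^a\ge a$, we have $e^{-b}\ge\gamma\,G*p$. Hence
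$$e^{-V}=G*(e^bp)\le\gamma^{-1}\,G*\frac{p}{G*p}. \tag{8}$$
For large $|x|$, set $t=1/|x|$ and consider the points $z=(1-t)x+tu$ with $|u|\le1$. They satisfy $|z-x|\le2$ and
$$U(z)\le U(x)-t\,(U(x)-U(u))\le U(x)-\kappa|x|/4 .$$
Integrating over these points gives $(G*p)(x)\ge C^{-1}|x|^{-d}e^{\kappa|x|/4}p(x)$. Thus $p/(G*p)$ is continuous and vanishes at infinity. By (8), $V\to\infty$, and $S$ is compact.

On $S$ we have $\nabla V=0$, so (3) gives $V(y)\le\lambda\operatorname{dist}(y,S)^2$. Since $\rho$ is integrable and $S$ is null, the $\varepsilon$-neighborhood $S_\varepsilon$ of $S$ satisfies
$$\operatorname{vol}(S_\varepsilon)\le C\varepsilon^2\int_{S_\varepsilon}\rho=o(\varepsilon^2).$$
A compact real analytic set is a finite union of connected analytic submanifolds [2]. If one of them has dimension $k$, then $\operatorname{vol}(S_\varepsilon)\ge\varepsilon^{d-k}/C$. This forces $k\le d-3$, which proves (a) and (b). ∎

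We call the solution *nondegenerate* if $\nabla^2V$ is positive definite at every point of $S$. In that case $S$ is finite.

### 3.2 Low-rate case

We now show that condensation occurs for every source in our class when $d\ge3$. Put $\bar x=\mathbb EX$ and $D_0(P)=\inf\{D:R(D,P)=0\}$.

**Theorem 2.** *Assume (H) and $d\ge3$, and let*
$$P_c=\log\mathbb E|X-\bar x|^{-2}+\mathbb E\log|X-\bar x|^2\in(0,\infty).$$
*Fix $P>0$. For all $D<D_0(P)$ sufficiently close to $D_0(P)$, condition (A) holds and $V$ is strongly convex. For these $D$:*

*(a) If $P<P_c$, then $S$ is empty.*

*(b) If $P>P_c$, then $\nu=m\delta_{y_0}$ with $m>0$. As $D\uparrow D_0(P)$, we have $y_0\to\bar x$ and $m\to1-e^{P_c-P}$.*

*Proof.* A feasible channel of rate zero has distortion $\mathbb E|X-\bar x|^2+\mathbb E|Y-\bar x|^2$, and its output is not constant. By continuity $R(D_0(P),P)=0$, so $D_0(P)>\mathbb E|X-\bar x|^2$. Between these two values, $R(D)=0<R(D,P)$, which is (A).

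As $D\uparrow D_0(P)$, we have $\int\mathrm{KL}(\mu_y\|p)\,dr^*=R\to0$. Lemma 2, with $(0,0)$ as the fixed pair, gives $\lambda\to0$ and $\bar\mu_{\bar x}\to\bar x$. Put $\theta=1-2\lambda\sigma^2$, so that $\theta\to1$. By (3) and (4),
$$2\lambda\theta\,\mathrm{Id}\preceq\nabla^2V\preceq2\lambda\,\mathrm{Id}.$$
Thus $V$ has a unique minimizer $y_0$, and $|y_0-\bar x|\le|\bar x-\bar\mu_{\bar x}|/\theta\to0$. With $v=\min V$ and $W(y)=v+\lambda|y-y_0|^2$, we have $\theta W\le V\le W$.

Define the scale-invariant functional
$$J(g)=\log\mathbb E[1/g(X)]+\mathbb E\log g(X).$$
The identities $1-m=\gamma\,\mathbb E[1/V(X)]$ and $P=\mathbb E\log(V(X)/\gamma)$ give $P+\log(1-m)=J(V)$. Also $|J(V)-J(W)|\le\log(1/\theta)$. The derivative of $J(W)$ with respect to $v>0$ is
$$\mathbb E[W^{-1}]-\mathbb E[W^{-2}]/\mathbb E[W^{-1}]\le0 .$$
With $J_0=J(|\cdot-y_0|^2)$, we conclude that
$$P+\log(1-m)\le J_0+\log(1/\theta), \tag{9}$$
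$$P+\log(1-m)\ge J_0-\log(1/\theta)\qquad\text{if }v=0. \tag{10}$$

Since $d\ge3$ and $p$ is continuous with Gaussian tails, $J_0$ is finite and tends to $P_c$. Jensen's inequality gives $P_c>0$.

If $P<P_c$, then (10) eventually fails, so $v>0$. If $P>P_c$, then (9) eventually forces $m>0$, and hence $v=0$. Both bounds then apply and give the limit of $m$. ∎

## 4 Convergence Analysis

We continue to assume (H) and (A). The outer iteration of IAS-II [6] is
$$\pi^n=\arg\min_{\pi\in\mathcal C}f(\pi,r^n),\qquad r^{n+1}=\pi^n_Y, \tag{11}$$
and its error is $e_n=f(\pi^n,r^n)-R\ge0$. The uniform initial law of [6] does not exist on $\mathbb R^d$, so we take $r^1=p$. Constants $C$ may depend on $p,D,P$ but not on $n$.

We have $f(\bar\pi,r^n)\le I(\bar\pi)+P$. Compactness and strict convexity therefore give a unique minimizer in (11). The subgradient argument of Section 2 gives multipliers $\lambda_n,\gamma_n\ge0$. Lemma 1 then gives a pair $(\lambda_n,\Phi_n)$, with measures $\mu^n_y$ and potential $V_n$.

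Write $r^n=e^{s_n}p$. The last identity of Lemma 1 becomes $s_{n+1}-\gamma_ne^{-s_{n+1}}=s_n-V_n$, or
$$s_1=0,\qquad s_{n+1}=\Gamma_n(s_n-V_n). \tag{12}$$
Here $\Gamma_n$ is the inverse of $t\mapsto t-\gamma_ne^{-t}$. It is smooth and convex, and $0<\Gamma_n'\le1$. In particular, every $s_n$ is smooth.

The first two inequalities below are the continuum versions of those used in [6].

**Lemma 4.** *For every $\pi\in\mathcal C$ with output law $q$,*
$$e_n+\mathrm{KL}(q\|r^{n+1})\le I(\pi)-R+\mathrm{KL}(q\|r^n). \tag{13}$$
*Moreover,*
$$e_n-e_{n+1}\ge\mathrm{KL}(r^{n+1}\|r^n), \tag{14}$$
$$e_n\ge\int\mathrm{KL}(\mu^n_y\|\mu_y)\,dr^{n+1}+\gamma\int p\,h(r^{n+1}/\rho). \tag{15}$$

*Proof.* Csiszár's inequality for the entropy minimizer over a convex set [8, Theorem 2.2] states that
$$f(\pi,r^n)\ge f(\pi^n,r^n)+\mathrm{KL}(\pi\|\pi^n). \tag{16}$$
Together with data processing, this gives (13). Next,
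$$e_{n+1}\le I(\pi^n)-R=e_n-\mathrm{KL}(r^{n+1}\|r^n),$$
which is (14). Lemma 3 applied to $\pi^n$ gives (15). ∎

### 4.1 Positive potential case

**Theorem 3.** *(a) Assume (H), (A) and $v=\min V>0$. The last condition always holds for $d\le2$. Then for all $n\ge1$,*
$$e_n\le\frac{\log(\gamma/v)}{(1+v)^{n-1}} .$$

*(b) Consider instead a common finite alphabet, a source with all $p_j>0$, and any nonnegative distortion matrix with zero diagonal. Assume (A), and let $r^*$ be an optimal output law. From any strictly positive $r^1$,*
$$e_n\le\frac{\mathrm{KL}(r^*\|r^1)}{(1+v)^{n-1}},\qquad v=\min_j\frac{\gamma p_j}{r^*_j}>0 .$$

*Proof.* (a) Here $r^*=\rho$. Put $K_n=\mathrm{KL}(r^*\|r^n)$. Inequality (13) with $\pi=\pi^*$ gives $e_n+K_{n+1}\le K_n$. By (15) and (7),
$$e_n\ge\int V\,h(r^{n+1}/r^*)\,dr^*\ge v\int h(r^{n+1}/r^*)\,dr^*=vK_{n+1}.$$
Thus $K_{n+1}\le K_n/(1+v)$. It remains to note that $e_n\le K_n$ and $K_1\le\log(\gamma/v)$.

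(b) Let $c$ now denote the distortion matrix, and take the identity channel as $\bar\pi$. Then (1) holds with $\lambda,\gamma>0$, and (13) holds as before. The optimizer minimizes the convex left side of (1), whose perception term is differentiable at $r^*>0$. It therefore remains a minimizer when that term is linearized. For $\pi\in\mathcal C$ with output law $q$, this gives
$$I(\pi)-R\ge\gamma\sum_jp_j\Big(\frac{q_j}{r_j^*}-1\Big)\ge\gamma\sum_jp_j\,h\Big(\frac{q_j}{r_j^*}\Big).$$
The second step uses $\sum_jp_j\log(q_j/r_j^*)=P-\mathrm{KL}(p\|q)\ge0$. Hence $e_n\ge vK_{n+1}$, and we conclude as in (a). ∎

### 4.2 Vanishing potential case

Now suppose that $S\ne\emptyset$, so that $d\ge3$. If $m>0$, then $\mathrm{KL}(r^*\|r^1)=\infty$, and (13) with $\pi=\pi^*$ gives no information. We smooth the optimizer as in [7, 17], keeping track of the leading constant.

**Lemma 5.** *We have*
$$\sum_{k=1}^ne_k\le\frac{md}2\log n+C .$$
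*In particular, $e_n=O(\log n/n)$, and $r^n\to r^*$ weakly.*

*Proof.* We first check that $\int\rho\log^+(\rho/p)<\infty$. By resolution of singularities (see [1]), there is locally a proper analytic change of variables after which $V$ and the Jacobian are monomials up to nonvanishing factors. Local integrability of $V^{-t}$ is therefore described by finitely many strict inequalities in $t$. It holds for $t=1$, so it holds near the compact set $S$ for some $t>1$. This proves the claim. In the nondegenerate case the claim is immediate.

Let $(X,Y)\sim\pi^*$, and let $\xi$ be independent and uniform on the ball of radius $n^{-1/2}$ centered at the origin. Let $\pi'$ be the law of $(X,Y+\xi\mathbf 1_{Y\in S})$. Its rate is at most $R$, and its distortion is at most $D+1/n$. Its output density is $\rho+\nu_n$, where $\nu_n\le Cn^{d/2}$ has mass $m$ and is supported in a fixed compact set. Since $\rho+\nu_n\ge\rho$, its perception is at most $P$.

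For large $n$, put $t=2/(nD)$ and $\pi=(1-t)\pi'+t\bar\pi$. Then $\pi\in\mathcal C$ and $I(\pi)\le R+C/n$. By convexity,
$$\mathrm{KL}(\pi_Y\|p)\le\int\rho\log\frac{2\rho}p+\int\nu_n\log\frac{2\nu_n}p\le\frac{md}2\log n+C .$$
Summing (13) over the first $n$ steps with this $\pi$ proves the bound.

Since $e_n$ is nonincreasing, $e_n=O(\log n/n)$. Every weak limit point of $\pi^n$ is therefore optimal, and equals $\pi^*$ by Theorem 1. ∎

For the matching lower bound, suppose that the solution is nondegenerate. Write
$$S=\{y_1,\dots,y_L\},\qquad H_j=\nabla^2V(y_j),\qquad m_j=\nu(\{y_j\}).$$
Near $y_j$ we use the coordinate $z=H_j^{1/2}(y-y_j)$. For large $n$, put
$$\delta=n^{-2/5},\qquad B_j=\{|z|<\delta\},\qquad B'_j=\{|z|<2\delta\}.$$
The next lemma limits how sharply the iterates can peak.

**Lemma 6.** *There is a constant $C_0$ such that, with $N=n+C_0n^{4/5}$,*
$$\nabla_y^2s_{n+1}\succeq-NH_j\quad\text{on }B'_j .$$

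*Proof.* By (15), Lemma 2, Lemma 5 and (3), we have $\|\nabla^2V_k-\nabla^2V\|\le Ck^{-1/5}$ on a fixed compact neighborhood of $S$ for all large $k$. Enlarging $C$ covers the remaining $k$. Hence
$$\nabla^2V_k\preceq(1+C\delta+Ck^{-1/5})H_j\quad\text{on }B'_j .$$
Differentiate (12) twice. Since $\Gamma_k''\ge0$,
$$\nabla^2s_{k+1}\succeq\Gamma_k'(s_k-V_k)\,(\nabla^2s_k-\nabla^2V_k).$$
Suppose that $\nabla^2s_k\succeq-\beta H_j$ with $\beta\ge0$. Since $0<\Gamma'_k\le1$, it follows that
$$\nabla^2s_{k+1}\succeq-(\beta+1+C\delta+Ck^{-1/5})H_j .$$
Iterate over $k\le n$, starting from $s_1=0$. ∎

Choose smooth cutoffs $0\le\chi_j\le1$, compactly supported in $B'_j$ and equal to one on $B_j$, with $|\nabla\chi_j|\le C/\delta$. As functions of $z$, define
$$u_j=p(y_j)(\det H_j)^{-1/2}e^{s_{n+1}},\qquad \varphi_j=\chi_j\sqrt{u_j},\qquad M_j=\|\varphi_j\|^2,$$
where the norm is that of $L^2(dz)$. On $B'_j$ we have $r^{n+1}dy=(1+O(\delta))\,u_j\,dz$, so $M_j\le2$ for large $n$. Let $\varphi_j^\perp$ be the component of $\varphi_j$ orthogonal to $e^{-N|z|^2/4}$.

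**Lemma 7.** *For large $n$, with $\varepsilon_n=Cn^{-1/10}\log n$,*
$$\sum_jM_j\ge m-\varepsilon_n,\qquad ne_n\ge\frac{md}2+2\sum_j\|\varphi_j^\perp\|^2-\varepsilon_n .$$

*Proof.* Write $q=r^{n+1}$ and $s=s_{n+1}$. For $0<\eta<1$ we have $h(t)\ge\eta t+\log(1-\eta)$. Hence, almost everywhere,
$$\gamma p\,h(q/\rho)\ge\eta Vq+\gamma p\log(1-\eta). \tag{17}$$

First, we bound the mass near $S$. Outside $B=\bigcup_jB_j$ we have $V\ge\delta^2/C$. Take $\eta=n^{-1/10}$, divide (17) by $\eta V$, and integrate over $B^c$. By (15) and Lemma 5,
$$q(B^c)\le(1+\eta)(1-m)+\frac{Ce_n}{\eta\delta^2}\le1-m+Cn^{-1/10}\log n .$$
Since $\sum_jM_j\ge(1-C\delta)\,q(B)$, the first claim follows.

Second, we bound the cost of this mass. Fix $j$, drop the subscript, and differentiate in $z$. Lemma 6 gives $\Delta s\ge-dN$ on $B'$. Put $A=\int|\nabla\chi|^2u\le C\delta^{-2}$. Integration by parts gives
$$\int u\,|\chi\nabla s+\nabla\chi|^2=A-\int\chi^2u\,\Delta s\le A+dNM .$$
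Since $2\nabla\varphi=\sqrt u\,(\chi\nabla s+2\nabla\chi)$, we obtain $2\|\nabla\varphi\|\le\sqrt{dNM}+2\sqrt A$. Therefore
$$4\|\nabla\varphi\|^2\le dNM+Cn^{9/10}. \tag{18}$$

The harmonic oscillator $-\Delta+N^2|z|^2/4$ has eigenvalues $dN/2+kN$ for $k=0,1,\dots$, and its ground state is $e^{-N|z|^2/4}$. Thus
$$\|\nabla\varphi\|^2+\frac{N^2}4\int|z|^2\varphi^2\ge\frac{dN}2M+N\|\varphi^\perp\|^2 .$$
Combining this with (18) gives
$$\frac12\int|z|^2\varphi^2\ge\frac{dM}{2N}+\frac2N\|\varphi^\perp\|^2-Cn^{-11/10}.$$
On $B'$ we have $V\ge(1-C\delta)|z|^2/2$. Also $n/N=1-O(n^{-1/5})$. Restoring the subscript, we get
$$n\int_{B_j'}Vq\ge\frac d2M_j+2\|\varphi_j^\perp\|^2-Cn^{-1/10}. \tag{19}$$

Finally, integrate (17) over $\bigcup_jB'_j$ with $\eta=1-1/n$. By (15) and $h\ge0$,
$$e_n\ge\Big(1-\frac1n\Big)\sum_j\int_{B'_j}Vq-C\delta^d\log n .$$
Since $d\ge3$, we have $\delta^d\le n^{-6/5}$. The second claim now follows from (19) and the first claim. ∎

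**Theorem 4.** *Assume (H), (A) and $S\ne\emptyset$.*

*(a) If $m=0$, then $e_n=o(1/n)$. If $m>0$, then $e_n=O(\log n/n)$, and $e_n$ is not $O(1/(n\log^3n))$.*

*(b) If the solution is nondegenerate, then*
$$\lim_{n\to\infty}ne_n=\frac{md}2,\qquad \lim_{n\to\infty}\Big\|r^n-\frac{\gamma p}V-\sum_{j=1}^Lm_j\,\mathcal N\big(y_j,(nH_j)^{-1}\big)\Big\|_1=0 .$$

*Proof.* (a) The upper bounds follow from Lemma 5, since a summable nonincreasing sequence is $o(1/n)$. By (14), Pinsker's inequality and Cauchy–Schwarz,
$$\|r^{2n}-r^n\|_1\le\sum_{k=n}^{2n-1}\sqrt{2(e_k-e_{k+1})}\le\sqrt{2ne_n}.$$
If $e_n=O(1/(n\log^3n))$, the sequence $r^{2^i}$ is therefore Cauchy in $L^1$. Its weak limit $r^*$ then has a density, so $m=0$.

(b) Lemma 7 gives $\liminf ne_n\ge md/2$. It also shows that the numbers
$$e_k-\frac{md}{2k}+\frac{\varepsilon_k}k$$
are eventually nonnegative. Their partial sums are bounded above by Lemma 5, so their series converges. Consequently, for fixed $0<t<1$,
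$$(1-t)\,ne_n\le\sum_{tn<k\le n}e_k=\frac{md}2\log\frac1t+o(1).$$
Letting $n\to\infty$ and then $t\uparrow1$ proves the first limit.

Lemma 7 now forces $\|\varphi_j^\perp\|\to0$. Weak convergence gives $\limsup M_j\le m_j$, so the mass bound in Lemma 7 gives $M_j\to m_j$. Since $N/n\to1$, it follows that
$$\big\|\chi_j^2r^{n+1}-m_j\,\mathcal N\big(y_j,((n+1)H_j)^{-1}\big)\big\|_1\to0 .$$
The remainder $(1-\sum_j\chi_j^2)\,r^{n+1}$ is nonnegative, and its mass tends to $1-m=\int\rho$. By (15), its ratio to $\rho$ tends to one in $p$-measure. Scheffé's lemma shows that it converges to $\rho$ in $L^1$. ∎

By Theorem 2, part (b) applies with $m>0$ to every source satisfying (H) in dimension $d\ge3$, provided that $P>P_c$ and the rate is positive and sufficiently small.

## 5 Gaussian Source and Discretization

For the standard Gaussian source, $\mathbb E|X|^{-2}=1/(d-2)$ and $\mathbb E\log|X|^2=\psi(d/2)+\log2$, where $\psi$ is the digamma function. Thus
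$$P_c=\psi(d/2)-\log(d/2-1),$$
which is about $0.73$ for $d=3$. For this source we can also give an explicit region of condensation.

**Corollary 1.** *Let $p=\mathcal N(0,\mathrm{Id})$ and $d\ge3$.*

*(a) Under (A), we have $S\subseteq\{0\}$. If $d\in\{3,4\}$, the solution is nondegenerate, and $ne_n\to md/2$.*

*(b) Suppose that $d+\frac d2e^{-P}\le D\le d+(d-1)e^{-P}$. Then (A) holds, the solution is nondegenerate, $ne_n\to md/2$, and*
$$m\ge1-\frac{5d}{2(d-2)}\,e^{-P}.$$

*Proof.* (a) By uniqueness, $r^*$ is rotation invariant, so $V$ is radial. By Theorem 1, $S$ contains no sphere, and hence $S\subseteq\{0\}$.

The matrix $\nabla^2V(0)$ is a multiple of the identity. If both it and $V(0)$ vanish, then $V=O(|y|^4)$ because $V$ is even. For $d\le4$ this contradicts the integrability of $p/V$. The limit follows from Theorem 4, or from Theorem 3 when $S$ is empty.

(b) By Jensen's inequality and $\psi(t)>\log(t-1/2)$, every feasible output satisfies
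$$\mathbb E|Y|^2\ge\exp\big(-P+\mathbb E\log|X|^2\big)>(d-1)e^{-P}.$$
A channel of rate zero has distortion $d+\mathbb E|Y|^2$, so none is feasible. Hence $R(D,P)>0=R(D)$.

Consider the following channel. With probability $e^{-P}$ it outputs $X/2+\sqrt3\,X'/2$, where $X'$ is an independent copy of $X$. Otherwise it outputs $0$. Its distortion is $d$, its perception is $P$, and its rate is at most $\frac d2e^{-P}\log\frac43$.

The subgradient inequality gives $\lambda(D-d)\le R(d,P)$, so $\lambda\le\log\frac43$. Therefore $\theta=1-2\lambda>2/5$, and $V$ is strongly convex with minimizer $0$. Inequality (9) required only $\theta>0$, and here $J_0=P_c$. Together with $e^{P_c}\le d/(d-2)$, it gives the bound on $m$. The limit follows as in (a). ∎

For example, take $d=3$, $P=3$ and $D=3.08$. The rate is positive, and the optimal decoder outputs exactly $0$ with probability $m>0.62$.

We finally return to finite alphabets. Let $T_\ell$ clip each coordinate to $[-\ell,\ell]$ and round it to the nearest multiple of $1/\ell$. Run IAS-II for the source $T_\ell X$, with the same grid as reconstruction alphabet, squared error and the same $(D,P)$. Start from the law of $T_\ell X$. Let $e_n^{(\ell)}$ be the error relative to the optimal value $R_\ell$ of this finite problem.

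**Theorem 5.** *Under (H) and (A), $\liminf_{\ell\to\infty}e_n^{(\ell)}\ge e_n$ for every $n$. In particular, if the solution is nondegenerate, then*
$$\liminf_{n\to\infty}\ n\sup_\ell e_n^{(\ell)}\ge\frac{md}2 .$$

*Proof.* Put $c_\ell(x,y)=|T_\ell x-T_\ell y|^2$, and let $\mathcal C_\ell$ be the feasible set for this cost. Given a channel, redistribute its mass within each product of cells in proportion to $p\otimes p$. By data processing, this preserves membership in $\mathcal C_\ell$ and does not increase $I$. It also does not increase $f(\cdot,r)$ when $r/p$ is constant on cells. The finite iteration is therefore the iteration (11) with $\mathcal C_\ell$ in place of $\mathcal C$. Denote its iterates by $\pi^n_\ell$ and $r^n_\ell=e^{s_{n,\ell}}p$.

We have $c_\ell\le(|x-y|+\sqrt d/\ell)^2$, and $c_\ell\to c$ locally uniformly. Hence, for a suitable $C$ and all large $\ell$,
$$\pi\in\mathcal C\quad\Longrightarrow\quad \pi_{[\ell]}:=(1-C/\ell)\,\pi+(C/\ell)\,\bar\pi\in\mathcal C_\ell .$$
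In particular, $\limsup R_\ell\le R$.

We need a lower bound on the iterates that is uniform in $\ell$. Consider one step, with multipliers $\lambda',\gamma'$ and with functions $a',b'$ as in (6). The derivation of (6) applies equally to $c_\ell$. Testing the Lagrangian at $\bar\pi$ gives, for large $\ell$,
$$\lambda'D/4+\gamma'P\le I(\bar\pi)+P .$$
Integrating (6) and using $f\ge0$ gives $\int b'\,dp\ge-\gamma'$. Since $a'\ge0$, Jensen's inequality yields
$$s_{n+1,\ell}(y)-s_{n,\ell}(y)\ge-\lambda'\,\mathbb Ec_\ell(X,y)-\gamma'\ge-C(1+|y|^2).$$
Also $|s_n|\le C_n(1+|y|^2)$, by (12), (3) and (4). Thus $s_n-s_{n,\ell}\le C'_n(1+|y|^2)$ for all large $\ell$.

We show by induction that $r^n_\ell\to r^n$ in $L^1$. This is trivial for $n=1$. If it holds for $n$, then $s_{n,\ell}\to s_n$ in measure, and Fatou's lemma gives
$$\limsup_\ell\big(f(\pi^n,r^n_\ell)-f(\pi^n,r^n)\big)=\limsup_\ell\int(s_n-s_{n,\ell})\,dr^{n+1}\le0 .$$
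By minimality and convexity,
$$f(\pi^n_\ell,r^n_\ell)\le f(\pi^n_{[\ell]},r^n_\ell)\le f(\pi^n,r^n)+o(1). \tag{20}$$

The channels $\pi_\ell^n$ have bounded relative entropy with respect to a tight family, so they are tight. Their weak limit points belong to $\mathcal C$. Joint lower semicontinuity of KL therefore gives $\liminf f(\pi^n_\ell,r^n_\ell)\ge f(\pi^n,r^n)$.

Hence the first two terms of (20) both tend to $f(\pi^n,r^n)$. By (16), $\mathrm{KL}(\pi^n_{[\ell]}\|\pi^n_\ell)\to0$, and Pinsker's inequality completes the induction. Since $\limsup R_\ell\le R$, the first claim follows. The second is trivial if $m=0$ and follows from Theorem 4 otherwise. ∎

## 6 Conclusion

For squared error, an active constraint on $\mathrm{KL}(p\|r)$ and sources satisfying (H), condensation is possible exactly in dimensions three and higher. The minimum of the potential gives a geometric rate for the outer iteration of IAS-II. When the potential has nondegenerate zeros carrying mass $m>0$, the error is instead asymptotic to $md/(2n)$. Thus the $O(1/n)$ bound of [6] improves to a geometric bound on each finite problem covered by Theorem 3, but no $o(1/n)$ bound holds uniformly under grid refinement.

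We have not determined the exact asymptotics at degenerate zeros, and we have not analyzed inexact inner solves. The Wasserstein and total variation constraints are also outside the scope of these results.
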